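# Which rule bases can a knowledge graph embedding capture?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standing goal in the theory of knowledge graph embeddings is a model that can satisfy any given set of closed path rules without also satisfying rules that do not follow from it. We show that no such model exists, in any finite dimension, if relations are convex regions or are given by any of the usual scoring functions, neural networks included. We then bound the worst-case cost of being correct on rules of length at most $L$: convex regions need dimension $\Theta(L)$, explicit polyhedra need $2^{\Theta(L)}$ inequalities, and a convex model with hidden layers needs only $O(L^3)$ operations.

## 1 Introduction

*Knowledge graph embeddings* are used to predict facts that are missing from a database of triples such as (`Ada`, `born-in`, `London`). Each entity receives a vector in $\mathbb R^d$. Each relation $r$ receives a score on pairs of vectors, and thresholding this score cuts out a *region* $X_r\subseteq\mathbb R^d\times\mathbb R^d$ of pairs for which $r$ is predicted to hold.

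Models differ in the shape of their regions. In TransE (Bordes et al., 2013), a relation is a translation:
$$(x,y)\in X_r\iff \|x+z_r-y\|\le\tau_r .$$
In ReshufflE (Pavlović et al., 2024), it is a list of comparisons between coordinates:
$$(x,y)\in X_r\iff x_{\sigma_r(i)}\le y_i\ \text{ for all } i\in I_r .$$
Other models use bilinear forms (Nickel et al., 2011), boxes (Abboud et al., 2020), parallelograms (Pavlović and Sallinger, 2023), octagons (Charpenay and Schockaert, 2024) or neural networks (Dettmers et al., 2018).

New facts can be inferred because the regions obey rules. Suppose that a step through the region of `born-in`, followed by a step through that of `located-in`, always gives a pair in the region of `native-of`. The model has then absorbed the *closed path rule*
$$\texttt{born-in}(x,y)\wedge\texttt{located-in}(y,z)\ \to\ \texttt{native-of}(x,z),$$
and it will apply this rule even to entities it has never seen.

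The difficulty is that geometry can force further, unwanted rules. TransE, for instance, cannot tell in which order two relations are composed. A series of models has been designed to capture a rule base *faithfully*, that is, to satisfy the rules it entails and no others. So far, each succeeds only on a restricted class of rule bases.

We ask how far this program can go.

1. Is there a model that faithfully captures every finite set of closed path rules?
2. If only rules of length at most $L$ have to be right, how many dimensions does it take?
3. How large must the description of the regions be?

Our approach is to show that a fixed rule base can force arbitrary sign patterns to appear along a single path of entities.

### 1.1 Related work

The view of relations as regions was developed by Gutiérrez-Basulto and Schockaert (2018). For closed path rules, their main positive result is as follows.

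**Theorem 1 (Gutiérrez-Basulto and Schockaert, 2018).** *Let $G$ be a finite knowledge graph that is closed under a rule base $P$. There are entity vectors, and convex regions satisfying $P$, that reproduce exactly the triples of $G$.*

The construction spends one dimension on each entity. The regions therefore depend on $G$, and the theorem leaves open whether a single choice of regions can be faithful to $P$. The same paper bounds the dimension from below using Helly's theorem, for an ontology that grows with the number of entities. Faithfulness itself is known under restrictions such as this one.

**Theorem 2 (Charpenay and Schockaert, 2024).** *Suppose that no relation occurs twice in any rule entailed by $P$, apart from the trivial rules $r\to r$. Then some octagon embedding satisfies exactly the closed path rules entailed by $P$.*

The closest earlier work is that of Pavlović, Sallinger and Schockaert (2024), who state the goal for arbitrary rule bases. Their model captures left-regular rule bases, and it captures arbitrary ones up to a bounded number of inference steps. They also show that their method of construction fails when the grammar associated with the rules generates a non-regular language. This obstacle, like those known for bilinear models and octagons, belongs to a particular model. Indeed, we will see that their non-regular example can be captured by polyhedra.

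There is a parallel literature on faithful embeddings of description logics, with positive results for logics that have no composition of relations (Lacerda et al., 2023; Bourgaux et al., 2024; Lourenço et al., 2026).

Our method comes from Bhattacharjee and Dasgupta (2020), who studied the embedding of a single relation, without rules. They tied the dimension of distance and similarity embeddings to the *sign rank* of the adjacency matrix, and obtained lower bounds by counting sign patterns. In our setting no graph is given, so the work lies in making the rules produce the matrix. We also adapt their embedding of acyclic graphs, which pairs a nearly equilateral point set with a coordinate that advances along the edges.

### 1.2 Overview of results

The answer to the first question is no. We give thirteen rules for which one region of any faithful embedding must contain every finite Boolean matrix (Theorem 7). This excludes every model of finite VC dimension, and hence all those named above, whatever their size and numerical precision (Corollary 9). Convex regions can have infinite VC dimension, but they fail too, on a base of seven rules (Theorem 13).

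We then ask only for correctness on rules of length at most $L$. For convex regions, dimension about $L/4$ is necessary (Theorem 13), and dimension $L+4$ suffices for every rule base (Theorem 14).

The size of the regions behaves differently from their dimension. Polyhedra given by lists of inequalities can require $2^{\Omega(L)}$ of them, in any dimension (Theorem 17). Boxes, parallelograms, octagons and coordinate comparisons therefore need exponential dimension, if they succeed at all. Hidden layers remove this cost: we construct convex regions in dimension $O(L)$ whose membership test is a network of $O(L^3)$ sums and minima (Theorem 18).

Finally, we treat two restricted classes. Without recursion a faithful embedding always exists, but it must sometimes be exponentially larger than the rule base, even for neural scores (Theorem 19). With finite precision, the rule bases that can be captured are exactly the regular ones (Theorem 20).

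All of these results concern what an embedding can represent. We do not study training.

## 2 Faithful embeddings

Fix a finite set $R$ of relation names. For a nonempty word $w=w_1\cdots w_\ell$ over $R$, we write $w\to r$ for the closed path rule
$$w_1(x_0,x_1)\wedge\cdots\wedge w_\ell(x_{\ell-1},x_\ell)\ \to\ r(x_0,x_\ell).$$
Its *body* is $w$, its *head* is $r$, and its *length* is $\ell$. A *rule base* is a finite set of rules. We number the gaps of $w$ from $0$ to $\ell$ and put $w[i,j]=w_{i+1}\cdots w_j$.

**Definition 3.** A *structure* on a set $\Omega$ assigns a region $X_r\subseteq\Omega\times\Omega$ to each $r\in R$. It is an *embedding* if $\Omega=\mathbb R^d$. A *$w$-path* is a sequence $x_0,\dots,x_\ell$ with $(x_{i-1},x_i)\in X_{w_i}$ for all $i$, and $X_w$ is the set of endpoint pairs of $w$-paths. The structure *satisfies* $w\to r$ if $X_w\subseteq X_r$. Otherwise it *violates* the rule, and a $w$-path with $(x_0,x_\ell)\notin X_r$ is a *counterexample*.

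A base $P$ *entails* a rule if every structure satisfying $P$ satisfies that rule. Entailment has a classical description by context-free grammars (Shmueli, 1987). Say that $u$ *reduces* to $v$, written $u\Rightarrow v$, if $v$ is obtained from $u$ by zero or more steps, each replacing the body of a rule of $P$ by its head. As usual, $u$ reduces to a word $v_1\cdots v_k$ exactly when it splits into $k$ consecutive pieces that reduce to the letters $v_1,\dots,v_k$.

**Lemma 4.** *If a structure satisfies $P$ and $u\Rightarrow v$, then $X_u\subseteq X_v$. If $w\not\Rightarrow r$, then some structure on $|w|+1$ points satisfies $P$ and violates $w\to r$. Hence $P$ entails $w\to r$ if and only if $w\Rightarrow r$.*

*Proof.* The first claim holds because composition of relations is monotone. For the second, take the points $0,\dots,|w|$, and put $(i,j)\in X_s$ when $i<j$ and $w[i,j]\Rightarrow s$. A path from $i$ to $j$ labeled by the body of a rule gives a reduction of $w[i,j]$ to its head, so $P$ is satisfied. The sequence $0,1,\dots,|w|$ is a counterexample to $w\to r$. ∎

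In particular, along any $w$-path in a structure that satisfies $P$,
$$w[i,j]\Rightarrow v\quad\text{implies}\quad(x_i,x_j)\in X_v. \tag{1}$$

**Definition 5.** A structure is *$L$-faithful* to $P$ if it satisfies $P$ and violates every rule of length at most $L$ that $P$ does not entail. It is *faithful* if it is $L$-faithful for all $L$.

Some restriction on the regions is needed for the question to have content. The disjoint union of all the structures from Lemma 4 is faithful and countable, so it can be placed on the real line. Its regions, however, are just infinite lookup tables.

## 3 Embeddings given by scoring functions

**Definition 6.** A region $X$ *contains* a Boolean matrix $M$ if there are points $y_i,z_j$ such that
$$(y_i,z_j)\in X\iff M_{ij}=1 .$$
The *VC dimension* of $X$ is that of the family of sets $\{y:(y,z)\in X\}$, indexed by $z$.

Let $P_1$ be the following base of thirteen rules. It has five primitive relations $\Sigma=\{0,1,a,\#,\diamond\}$ and five derived relations $b,J,t,s,r$.
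$$0\to b,\qquad 1\to b,\qquad \sigma\to J\ \ (\sigma\in\Sigma),\qquad JJ\to J,$$
$$1\,J\,{\diamond}\to t,\qquad b\,t\,a\to t,\qquad \#\,t\,\#\to s,\qquad b\,s\,a\to s,\qquad J\,0\,s\,{\diamond}\,J\to r .$$
Here $b$ stands for any bit, and $J$ for any nonempty word over $\Sigma$.

**Theorem 7.** *In any structure that is $9N^2$-faithful to $P_1$, the region $X_t$ contains every $N\times N$ Boolean matrix.*

The plan is to write the matrix into the body of a rule that is not entailed, and to examine a counterexample to that rule. If an entry is 1, the part of the path *between* two chosen points forces them into $X_t$. If it is 0, the part *outside* them keeps them out of $X_t$.

Given $M$, let $u_i=M_{i1}\cdots M_{iN}$ be its $i$th row, and let $\overline{u}_i$ be the reversal of $u_i$. Define
$$U_i={\diamond}\,\overline{u}_i\,\#\,u_i,\qquad V_j={\diamond}\,a^{j-1}\,\#\,a^{j-1},\qquad w=U_1\cdots U_N\,{\diamond}\,V_1\cdots V_N\,{\diamond}\,{\diamond}.$$
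The length of $w$ is $\ell=3N^2+3N+3\le 9N^2$. Let $p_i$ be the gap just after the $\#$ of $U_i$, and let $q_j$ be the gap just before the $\#$ of $V_j$. Put
$$\alpha_j=J\,0\,b^{j-1}\,\#,\qquad \beta_j=\#\,a^{j-1}\,{\diamond}\,J .$$

**Lemma 8.** *The word $w$ has the following properties.*

- *(a) $w\not\Rightarrow r$.*
- *(b) If $M_{ij}=1$, then $w[p_i,q_j]\Rightarrow t$.*
- *(c) If $M_{ij}=0$, then $w[0,p_i]\Rightarrow\alpha_j$.*
- *(d) For every $j$, we have $w[q_j,\ell]\Rightarrow\beta_j$ and $\alpha_j\,t\,\beta_j\Rightarrow r$.*

*Proof.* The words over $\Sigma$ that reduce to $t$ are those of the form $v\,1\,y\,{\diamond}\,a^{|v|}$, where $v$ is a possibly empty bit string and $y$ is nonempty. A word over $\Sigma$ that reduces to $r$ therefore has the form
$$y'\ \ 0\,v'\,\#\,v\,1\ \ y\ \ {\diamond}\,a^{|v|}\,\#\,a^{|v'|}\,{\diamond}\ \ y'' \tag{2}$$
for bit strings $v,v'$. Suppose $w$ had this form. The $\#$ of each $U_i$ has bits as neighbors, and the $\#$ of each $V_j$ does not. So the second $\#$ shown in (2) belongs to some $V_j$, which gives $|v|=|v'|$. The first belongs to some $U_i$. That block then has different bits at equal distances from its $\#$, contrary to its definition. This proves (a).

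If $M_{ij}=1$, then $w[p_i,q_j]$ consists of $j-1$ bits, a 1, a nonempty word, and ${\diamond}\,a^{j-1}$. This gives (b). If $M_{ij}=0$, then $w[0,p_i]$ consists of a nonempty word, a 0, then $j-1$ bits, and $\#$. This gives (c).

For (d), the word $w[q_j,\ell]$ is $\#\,a^{j-1}{\diamond}$ followed by a nonempty word. Also,
$$\alpha_j\,t\,\beta_j\ \Rightarrow\ J\,0\,b^{j-1}s\,a^{j-1}{\diamond}\,J\ \Rightarrow\ J\,0\,s\,{\diamond}\,J\ \Rightarrow\ r.\qquad∎$$

*Proof of Theorem 7.* By (a), there is a counterexample $x_0,\dots,x_\ell$ to $w\to r$. Put $y_i=x_{p_i}$ and $z_j=x_{q_j}$, and define
$$C_j=\{y:(x_0,y)\in X_{\alpha_j}\},\qquad D_j=\{y:(y,z_j)\in X_t\}. \tag{3}$$
By (d) and (1), a point in both sets would give $(x_0,x_\ell)\in X_{\alpha_jt\beta_j}\subseteq X_r$. So $C_j$ and $D_j$ are disjoint. If $M_{ij}=1$, then $y_i\in D_j$ by (b). If $M_{ij}=0$, then $y_i\in C_j$ by (c), and hence $y_i\notin D_j$. ∎

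Taking matrices whose first $k$ rows display all $2^k$ column patterns, we get the following.

**Corollary 9.** *No embedding whose regions have finite VC dimension is faithful to $P_1$.*

Any family of sets defined by one first-order formula in $+,\times,<,\exp$ and real parameters has finite VC dimension (Laskowski, 1992; Wilkie, 1996; see Macintyre and Sontag, 1993). The corollary therefore covers translational, rotational, bilinear and hyperbolic scores, and finite unions of polyhedra. It also covers every finite feedforward network with ReLU, sigmoid or softmax units. Since Theorem 7 holds for structures on any set, it does not help to confine the entities to a sphere or a ball.

Nor does it help to drop the thresholds. Suppose that scores $f_r$ of the above kind are said to satisfy $w\to r$ when $f_r(x_0,x_\ell)\ge\min_i f_{w_i}(x_{i-1},x_i)$ for all sequences of points. Given a sequence that violates this, threshold all scores at the value $\tau$ of the minimum. The resulting regions satisfy every rule that the scores do, and the sequence is a counterexample. The proof of Theorem 7 then shows that faithfulness forces the family $\{y:f_t(y,z)\ge\tau\}$, indexed by $(z,\tau)$, to have infinite VC dimension.

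### 3.1 Counting sign patterns

Theorem 7 also gives quantitative bounds. Say that a region has *cost* $T$ if membership in it can be decided with at most $T$ arithmetic operations and comparisons, using arbitrary real constants. An embedding has cost $T$ if all its regions do. For example, the cost of a ReLU network is at most proportional to its size.

**Lemma 10.** *If a region in $\mathbb R^d\times\mathbb R^d$ has cost $T$ and contains every $N\times N$ Boolean matrix, then $dT=\Omega(N)$.*

This is a standard count of sign patterns, which we carry out in the appendix.

**Corollary 11.** *An embedding of dimension $d$ and cost $T$ that is $L$-faithful to $P_1$ has $dT=\Omega(\sqrt L)$.*

## 4 Convex embeddings

**Definition 12.** An embedding is *convex* if each region is a convex subset of $\mathbb R^{2d}$. It is *polyhedral* if each region is an intersection of finitely many half-spaces.

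In a convex embedding, a weighted average of $w$-paths is again a $w$-path, so every $X_w$ is convex. We do not assume that the regions are closed, bounded or finitely describable, so Corollary 9 does not apply to them.

Let $P_2$ consist of the seven rules
$$a\to0,\quad a\to1,\quad 0\,s\,0\to s,\quad 1\,s\,1\to s,\quad a\to A,\quad AA\to A,\quad A\,s\,A\to r .$$

**Theorem 13.** *A convex embedding that is $(4N+1)$-faithful to $P_2$ has dimension at least $N-1$. In particular, no convex embedding is faithful to $P_2$.*

*Proof.* Consider the word
$$w=a^N\,1\,a^{N-1}\,s\,a^{N-1}\,0\,a^N$$
of length $\ell=4N+1$. We first check that $w\not\Rightarrow r$. A word that reduces to $A$ contains neither 0 nor 1. So a reduction to $r$ would need a piece of $w$ that contains both bits and reduces to $s$. In any word that reduces to $s$, two letters at equal distances on either side of the $s$ reduce to a common bit. But the 1 and the 0 of $w$ are both at distance $N$ from its $s$.

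Take a counterexample $x_0,\dots,x_\ell$ to $w\to r$. For $0\le i<N$, let $y_i=x_{N+1+i}$. This point divides $w$ into the prefix $a^N1a^i$ and the suffix $a^{N-1-i}\,s\,a^{N-1}0a^N$. Fix any bits $\sigma_0,\dots,\sigma_{N-1}$, and put
$$\alpha=A\,\sigma_{N-1}\cdots\sigma_0,\qquad \beta=s\,\sigma_0\cdots\sigma_{N-1}\,A .$$

If $\sigma_i=1$, the prefix reduces to $\alpha$. Its 1 serves as $\sigma_i$, the neighboring copies of $a$ become the other bits, and the first $i+1$ letters become $A$.

If $\sigma_i=0$, the suffix reduces to $\beta$. First use $asa\Rightarrow s$ repeatedly to reach $s\,a^i0a^N$, and then argue as for the prefix.

Since $\alpha\beta\Rightarrow r$, the convex sets
$$\{y:(x_0,y)\in X_\alpha\}\qquad\text{and}\qquad\{y:(y,x_\ell)\in X_\beta\}$$
are disjoint. By (1), the first contains every $y_i$ with $\sigma_i=1$, and the second contains all the others. Thus every partition of $y_0,\dots,y_{N-1}$ into two parts has disjoint convex hulls. By Radon's theorem, $N\le d+1$. ∎

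The path in this proof, closed under $P_2$, is a knowledge graph on $4N+2$ entities. So the use of one dimension per entity in Theorem 1 is optimal up to a constant factor, even for a fixed rule base.

The linear dependence on $L$ can be matched, and the dimension need not depend on the rule base at all.

**Theorem 14.** *Every rule base has an $L$-faithful polyhedral embedding in $\mathbb R^{L+4}$. For fixed $R$, it uses $2^{O(L)}$ inequalities.*

By Lemma 4, each unwanted rule of length at most $L$ is violated by a structure on $L+1$ points that satisfies $P$ (add isolated points if necessary). There are at most $L|R|^{L+1}$ such rules. The theorem follows from the next lemma, which lets all these structures share the same coordinates.

**Lemma 15.** *Let $Y^1,\dots,Y^k$ be structures on $\{1,\dots,n\}$ that satisfy $P$. There is a polyhedral embedding in $\mathbb R^{n+3}$ that satisfies $P$ and violates every rule violated by some $Y^h$. Each region has at most $k2^n+2n$ inequalities and includes the pair $(0,0)$.*

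*Proof.* Write a point as $x=(p,g)$, with $p\in\mathbb R^n$ and $g\in\mathbb R^3$. The part $p$ will name a point of a structure, and the direction in which $g$ is translated will say which structure is meant. For $1\le h\le k$ and $S\subseteq\{1,\dots,n\}$, define
$$f_{h,S}(x)=\sum_{i\in S}p_i+h^2g_1-2hg_2+g_3 .$$
Let $Y^h_w(S)$ be the set of points reached from $S$ by $w$-paths in $Y^h$. Put $(x,x')\in X_s$ when $p,p'\ge0$ and
$$f_{h,S}(x)\le f_{h,\,Y^h_s(S)}(x')\qquad\text{for all }h,S. \tag{4}$$

Let $w\to r$ be a rule of $P$, and let $(x,x')\in X_w$. Chaining (4) along a $w$-path gives $f_{h,S}(x)\le f_{h,Y^h_w(S)}(x')$. Since $Y^h_w(S)\subseteq Y^h_r(S)$ and $p'\ge0$, we conclude that $(x,x')\in X_r$.

Now let $i_0,\dots,i_\ell$ be a counterexample to some rule $w\to r$ in $Y^h$. Let $x_j$ have $p$ equal to the $i_j$th standard basis vector and $g=j\,(1,h,h^2)$. Then
$$f_{h',S}(x_j)=\mathbf 1[i_j\in S]+j\,(h-h')^2 .$$
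We check (4) for the pair $(x_{j-1},x_j)$ and the relation $w_j$. If $h'\ne h$, the second term grows by at least 1, and the first falls by at most 1. If $h'=h$, then $i_{j-1}\in S$ implies $i_j\in Y^h_{w_j}(S)$. So $x_0,\dots,x_\ell$ is a $w$-path.

For the pair $(x_0,x_\ell)$ and the relation $r$, inequality (4) with index $h$ and $S=\{i_0\}$ reads $1\le0$. Hence this path is a counterexample. ∎

## 5 Polyhedral embeddings

The embedding of Theorem 14 has few dimensions but many inequalities. We now show that the inequalities cannot be avoided.

The *sign rank* of a Boolean matrix $M$ is the least rank of a real matrix that is positive where $M$ is 1 and negative where $M$ is 0. Forster (2002) proved that if $M$ is $n\times n'$, and $H$ is obtained from it by changing each 0 to $-1$, then the sign rank is at least $\sqrt{nn'}/\|H\|$. Here $\|H\|$ is the spectral norm.

**Lemma 16.** *Let $y_i\in\mathbb R^d$ be points indexed by the rows of $M$. Suppose that for each column $j$, the sets $\{y_i:M_{ij}=0\}$ and $\{y_i:M_{ij}=1\}$ have disjoint convex hulls. Then $M$ has sign rank at most $d+1$.*

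*Proof.* For each $j$, some affine function $f_j$ is negative on the first set and positive on the second. The matrix $(f_j(y_i))$ has rank at most $d+1$. ∎

A single counterexample has only $L+1$ points, which is too few for an exponential bound. We will instead average over many counterexamples, and join the first half of one average to the second half of another.

Let $P_3$ consist of the ten rules
$${\diamond}0\to e_0,\qquad 0{\diamond}\to e_0,\qquad {\diamond}1\to e_0,\qquad 1{\diamond}\to e_0,\qquad e_0\,s\,e_0\to s,$$
$${\diamond}0\to e_1,\qquad 0{\diamond}\to e_1,\qquad {\diamond}1{\diamond}\to e_1,\qquad 1\to e_1,\qquad e_1\,s\,e_1\to s .$$

**Theorem 17.** *Suppose a convex embedding in $\mathbb R^d$ is $(4m+2)$-faithful to $P_3$, and $X_s$ is an intersection of $K$ half-spaces, open or closed. Then*
$$K(d+2)^2\ge2^m .$$
*Moreover, a polyhedral embedding that is $(4m+2)$-faithful to $P_3$ has at least $2^{(m-4)/3}$ inequalities in total, whatever its dimension.*

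*Proof.* For $u,v\in\{0,1\}^m$, define
$$\mathrm{left}(u)={\diamond}u_1{\diamond}u_2\cdots{\diamond}u_m,\qquad \mathrm{right}(u)={\diamond}u_m\cdots{\diamond}u_1{\diamond},\qquad E_v=e_{v_1}\cdots e_{v_m},$$
and let $\overline E_v$ be the reversal of $E_v$. We claim that
$$\mathrm{left}(u)\Rightarrow E_v\ \text{ iff }\ u\cdot v\text{ is even},\qquad \mathrm{right}(u)\Rightarrow\overline E_v\ \text{ iff }\ u\cdot v\text{ is odd}. \tag{5}$$

A reduction of $\mathrm{left}(u)$ to $E_v$ cuts it into $m$ pieces with one bit each. Give a cut state 0 if it lies just before a $\diamond$, and state 1 if it lies just after one. Give the two ends of $\mathrm{left}(u)$ state 0. The $k$th piece is then ${\diamond}u_k$ or $u_k{\diamond}$ if the states at its ends agree, and it is ${\diamond}u_k{\diamond}$ or $u_k$ if they differ. By inspection of the rules, it reduces to $e_{v_k}$ exactly when the state changes by $u_kv_k$ modulo 2. Suitable cuts therefore exist exactly when $u\cdot v$ is even. The argument for $\mathrm{right}(u)$ is the same, except that its right end has state 1. This proves (5).

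Let $w_u=\mathrm{left}(u)\,s\,\mathrm{right}(u)$, which has length $4m+2$. A reduction of $w_u$ to $s$ would require both reductions in (5) for the same $v$. So $w_u\to s$ is not entailed, and it has a counterexample. Let $x^u$ be its first point, $y^u$ the point reached after $\mathrm{left}(u)$, and $z^u$ its last point.

Each pair $(x^u,z^u)$ breaks one of the $K$ inequalities of $X_s$. Choose a set $U$ of at least $2^m/K$ strings that break the same one. Write this inequality as $f(x)+g(z)\le0$, or as $f(x)+g(z)<0$, with $f$ and $g$ affine.

Fix $v$, and divide the points $(y^u,f(x^u))\in\mathbb R^{d+1}$, for $u\in U$, according to the parity of $u\cdot v$. We claim that the two parts have disjoint convex hulls. Otherwise there are distributions $\mu$ on the even strings and $\nu$ on the odd strings such that
$$y^\mu=y^\nu,\qquad f(x^\mu)=f(x^\nu),$$
where superscripts denote averages. By (1), (5) and convexity,
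$$(x^\mu,y^\mu)\in X_{E_v},\qquad (y^\nu,z^\nu)\in X_{s\overline E_v}.$$
Since $E_v\,s\,\overline E_v\Rightarrow s$, it follows that $(x^\mu,z^\nu)\in X_s$. But $f(x^\mu)+g(z^\nu)=f(x^\nu)+g(z^\nu)$ is an average of values that all break the chosen inequality. This is a contradiction.

By Lemma 16, the matrix $(u\cdot v\bmod 2)$, with rows $u\in U$ and columns $v\in\{0,1\}^m$, has sign rank at most $d+2$. Its $\pm1$ version has orthogonal rows of length $2^{m/2}$, and hence spectral norm $2^{m/2}$. Forster's bound gives $d+2\ge\sqrt{|U|}$, which is the first statement.

For the second, suppose there are $K\ge1$ inequalities in total. Each depends on its two arguments through two linear functionals. Passing to the quotient of $\mathbb R^d$ by the common kernel of these $2K$ functionals does not change which rules are satisfied. So we may assume $d\le2K$, and then $16K^3\ge K(2K+2)^2\ge2^m$. ∎

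Boxes, parallelograms, octagons and coordinate comparisons all have $K=O(d)$. In each of these models, an embedding that is $L$-faithful to $P_3$ must have dimension $2^{\Omega(L)}$.

### 5.1 Depth yields polynomial size

A polyhedron with exponentially many facets may still have a short description. The next construction uses the dynamic program for context-free parsing (Younger, 1967), with sums in place of "or" and minima in place of "and". Both operations preserve concavity.

**Theorem 18.** *Every rule base has an $L$-faithful convex embedding of dimension $O(nL)$ and cost $O(n^3L^3)$, where $n$ is the number of relations plus the total length of the rules.*

*Proof.* Split each long rule into rules of length two, using fresh relations. This does not change which rules over the original relations are entailed, and the regions of the fresh relations can be discarded at the end. So assume that all rules have length at most two and that $|R|\le n$.

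A point is a pair $x=(\gamma,p)$, where $\gamma=(\gamma_{i,a})$ is indexed by $1\le i\le L$ and $a\in R$, and $p=(p_0,\dots,p_L)$. One should think of $\gamma$ as a word and of $p$ as a position in it.

Let $c_1=1$ and $c_k=\sum_{0<j<k}c_jc_{k-j}$ for $k\ge2$. For $s\in R$ and $0\le i<k\le L$, define functions of $\gamma$ by
$$\Phi_s(i,i+1)=\sum_{a\,\Rightarrow\, s}\gamma_{i+1,a},$$
$$\Phi_s(i,k)=\sum_{ab\,\Rightarrow\, s}\ \sum_{i<j<k}\min\big(c_{k-j}\Phi_a(i,j),\ \Phi_b(j,k)\big)\qquad(k\ge i+2),$$
where $a$ and $b$ range over $R$. For $0\le k\le L$, set
$$F_s(x)_k=\sum_{i<k}\min\big(c_{k-i}\,p_i,\ \Phi_s(i,k)\big).$$
The regions are
$$X_s=\{(x,x'):\ x,x'\ge0,\ \ \gamma'=\gamma,\ \ p'\le F_s(x)\}.$$
Each coordinate of $F_s$ is concave, so $X_s$ is convex. Evaluating the recursion takes $O(n^3L^3)$ operations.

We check that the rules hold. For a rule $a\to s$, every term of $\Phi_a(i,k)$ also occurs in $\Phi_s(i,k)$, and all terms are nonnegative. Hence $X_a\subseteq X_s$.

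For a rule $ab\to s$, suppose $(x,x')\in X_a$ and $(x',x'')\in X_b$. The three points share the same $\gamma$. For nonnegative numbers, $\min(\sum_i\xi_i,\eta)\le\sum_i\min(\xi_i,\eta)$. Therefore
$$\begin{aligned}
p''_k&\le\sum_{j<k}\min\big(c_{k-j}\,p'_j,\ \Phi_b(j,k)\big)\\
&\le\sum_{i<j<k}\min\big(c_{k-j}c_{j-i}\,p_i,\ \ c_{k-j}\Phi_a(i,j),\ \ \Phi_b(j,k)\big).
\end{aligned}$$
For fixed $i$, the sum over $j$ is at most $c_{k-i}\,p_i$, by the recurrence for $c$. It is also at most $\Phi_s(i,k)$, by the recurrence for $\Phi$. Thus $p''\le F_s(x)$, as required.

Finally, suppose $w\not\Rightarrow r$ and $\ell=|w|\le L$. Let $\gamma_{i,a}$ be 1 if $i\le\ell$ and $w_i=a$, and 0 otherwise. Let $x_j$ consist of this $\gamma$ and the indicator vector of position $j$. Since $\Phi_{w_j}(j-1,j)=1$, the sequence $x_0,\dots,x_\ell$ is a $w$-path.

By induction on $k-i$, if $k\le\ell$ and $\Phi_s(i,k)>0$, then $w[i,k]\Rightarrow s$. Hence $F_r(x_0)_\ell=\min(c_\ell,\Phi_r(0,\ell))=0$, and $(x_0,x_\ell)\notin X_r$. ∎

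The weights $c_k$ are Catalan numbers and have $O(L)$ bits. The counterexamples use only Boolean vectors.

**Open problem 1.** For a fixed rule base, the worst-case value of $dT$ lies between $\Omega(\sqrt L)$ and $O(L^4)$. What is the right exponent?

## 6 Restricted rule bases

### 6.1 Rules without recursion

A rule base is *acyclic* if the relations can be ordered so that each head comes after every relation in its body. Such a base entails only finitely many rules. Nonetheless, repeated doubling lets it imitate $P_1$ on exponentially long words.

**Theorem 19.** *Every acyclic rule base has a faithful convex embedding of dimension and cost $2^{O(n)}$, with $n$ as in Theorem 18. Conversely, for each $m\ge1$ there is an acyclic base of $10m+18$ rules, each of length at most five, for which*

- *every faithful embedding of dimension $d$ and cost $T$ has $dT=\Omega(2^m)$, and*
- *every faithful convex embedding has dimension $\Omega(2^m)$.*

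The proof is in the appendix.

### 6.2 Finite precision

Call $P$ *regular* if $\{w:w\Rightarrow r\}$ is a regular language for every $r$. If entity vectors have a fixed number of bits, they range over a finite set. The next theorem settles this case. It is an application of the Myhill–Nerode theorem, proved in the appendix, and it extends the regularity condition that Pavlović et al. (2024) found for their construction.

**Theorem 20.** *A rule base has a faithful structure on a finite set if and only if it is regular. Every regular rule base also has a faithful polyhedral embedding.*

With unlimited precision, polyhedra can do more. Take the single rule $asa\to s$, which is the non-regular example of Pavlović et al. On the real line, let $a$ be the translation $x\mapsto x+1$, and let $s$ be the reflection $x\mapsto-x$. This satisfies $a^isa^j\to s$ exactly when $i=j$.

Now take the product of this embedding with the one that Theorem 20 gives for the regular base $\{as\to s,\ sa\to s\}$. Both factors satisfy $asa\to s$, and every rule that $asa\to s$ does not entail is violated by one of them. Every word labels a path in each factor (in the second, the constant path at the origin), so counterexamples lift to the product. The product is therefore faithful.

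**Open problem 2.** The rule bases with faithful polyhedral embeddings strictly include the regular ones, and they exclude $P_1$, $P_2$ and $P_3$. Is membership in this class decidable?

## Appendix A. Deferred proofs

### A.1 Proof of Lemma 10

The argument follows Alon et al. (1985) and Goldberg and Jerrum (1995). We use Warren's (1968) bound in the form given in the latter paper: if $k\ge n$, then $k$ real polynomials of degree at most $D$ in $n$ variables have at most $(8eDk/n)^n$ sign patterns in $\{-,0,+\}^k$.

Unfold the membership test into a tree. It has at most $2^T$ comparisons, each between rational functions of degree at most $2^T$. So membership is determined by the signs of $K$ polynomials of degree at most $K$, for some $2\le K\le2^{O(T)}$.

We may assume $d\le N$. The matrix produced by points $y_1,\dots,y_N,z_1,\dots,z_N$ is determined by the signs of $KN^2$ polynomials in $2Nd\le KN^2$ variables. If every matrix occurs, then
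$$2^{N^2}\le\left(4eK^2N/d\right)^{2Nd}.$$
With $\rho=N/d$, this says that $\rho\le2\log_2(4eK^2\rho)$. Hence $\rho=O(\log K)=O(T)$. ∎

### A.2 Proof of Theorem 19

*Upper bound.* Let $\lambda(s)\ge1$ be the greatest length of a word that reduces to $s$. Go through the relations in the acyclic order. Each one multiplies the largest value of $\lambda$ seen so far by at most the length of its longest rule, or by 1 if it is not a head. Hence $\lambda(s)\le2^n$ for all $s$.

Apply Theorem 18 with $L=2^n$. Add one coordinate $\tau$, and add to each $X_s$ the constraint
$$1\le\tau'-\tau\le\lambda(s).$$
Every rule $w\to r$ of the base still holds, because $\sum_i\lambda(w_i)\le\lambda(r)$.

Counterexamples of length at most $L$ survive if we give $x_j$ the new coordinate $\tau=j$. For a longer word $w$, let $x_j$ have $\tau=j$ and all other coordinates zero. This is a $w$-path, and its endpoints lie in no $X_r$, since $|w|>\lambda(r)$. So the embedding is faithful.

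*Lower bound.* Let $N=2^m$. Keep the primitive relations $\Sigma$ of $P_1$, and use the names
$$a=a_0,\qquad b=b_0,\qquad J=J_{2m+4},\qquad t=t_m,\qquad s=s_m .$$
Start with the ten rules
$$0\to b,\quad 1\to b,\quad \sigma\to J_0\ \ (\sigma\in\Sigma),\quad 1\,J\,{\diamond}\to t_0,\quad \#\,t\,\#\to s_0,\quad J\,0\,s\,{\diamond}\,J\to r.$$
For $0\le h<2m+4$, add $J_h\to J_{h+1}$ and $J_hJ_h\to J_{h+1}$. For $0\le h<m$, add
$$a_ha_h\to a_{h+1},\qquad t_h\to t_{h+1},\qquad b_h\,t_h\,a_h\to t_{h+1},$$
$$b_hb_h\to b_{h+1},\qquad s_h\to s_{h+1},\qquad b_h\,s_h\,a_h\to s_{h+1}.$$
This is an acyclic base of $10m+18$ rules.

We claim that Lemma 8 holds for this base and every $N\times N$ matrix. A word over $\Sigma$ that reduces to $b_h$ is a string of $2^h$ bits, and the only one that reduces to $a_h$ is $a^{2^h}$. So a word over $\Sigma$ that reduces to $r$ still has the form (2), which gives (a).

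Every nonempty word over $\Sigma$ of length at most $16N^2$ reduces to $J$. For $0\le k<N$, following the binary expansion of $k$ gives
$$b^k\,t_0\,a^k\Rightarrow t,\qquad b^k\,s_0\,a^k\Rightarrow s.$$
Together with the first ten rules, these supply all the reductions needed for (b), (c) and (d).

The proof of Theorem 7 now shows that, in any faithful embedding, $X_t$ contains every $N\times N$ matrix. Lemma 10 gives $dT=\Omega(N)$.

If the embedding is convex, then the disjoint sets $C_j,D_j$ in (3) are convex. By Lemma 16, every $N\times N$ matrix has sign rank at most $d+1$. Thus the region $\{(y,z):y\cdot z>0\}$ in dimension $d+1$ contains every such matrix. The count in A.1 applies to this region with $K=2$, and gives $d+1=\Omega(N)$. ∎

### A.3 Proof of Theorem 20

Suppose there is a faithful structure on a finite set. The map $w\mapsto X_w$ is a homomorphism into the finite semigroup of binary relations on that set, and $X_w$ determines whether $w\Rightarrow r$. So $P$ is regular.

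Conversely, suppose $P$ is regular. For each word $u$, including the empty word $\varepsilon$, let
$$Q(u)=\{(z,r):uz\Rightarrow r\}.$$
By the Myhill–Nerode theorem, there are finitely many distinct sets $Q(u)$. Take them as the points of a structure, with
$$(Q(u),Q(v))\in X_s\iff Q(us)\subseteq Q(v).$$
Observe that $Q(u)\subseteq Q(u')$ implies $Q(us)\subseteq Q(u's)$. This shows that the definition does not depend on the choice of $u$. It also shows, by induction on $|w|$, that $(Q(u),Q(v))\in X_w$ implies $Q(uw)\subseteq Q(v)$.

If $w\to r$ is in $P$, then $Q(ur)\subseteq Q(uw)$ for every $u$, and therefore $X_w\subseteq X_r$.

Now let $w\to r$ be any rule that the structure satisfies. The prefixes of $w$ give a $w$-path from $Q(\varepsilon)$ to $Q(w)$, so $Q(r)\subseteq Q(w)$. Since $(\varepsilon,r)\in Q(r)$, it follows that $w\Rightarrow r$. The structure is thus faithful.

Lemma 15, with $k=1$, converts it into a faithful polyhedral embedding. ∎
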